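\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}

\title{Spectral Deconfounding without a Spiked Covariance:\\ Minimax Rates for the Trim Transform and Lava}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Spectral deconfounding runs the Lasso after capping the singular values of the design matrix. Its known guarantees concern a few confounders that are strong enough to produce spikes in the covariance. We show that neither restriction is needed. With random loadings, the Trim transform and Lava attain the minimax $\ell_1$-error rate for every configuration of the confounders. These may outnumber the observations, have any strength, be dependent across observations and enter the response in any way. The loadings and the unconfounded design may be correlated across predictors or non-Gaussian. The compatibility condition is proved rather than assumed, under the sparsity condition $s\log(ep/s)\lesssim n$. For fixed loadings that are evenly spread over the predictors, the Lasso rate again holds at any strength if the unconfounded predictors are independent. If they are correlated, the minimax $\ell_2$-error contains an additional term of exact order $(s/p)^{1/4}$.
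\end{abstract}

\section{Introduction}

When predictors outnumber observations, regression coefficients are usually estimated by exploiting sparsity. In observational data this is complicated by hidden variables, such as ancestry or batch effects, that act on both the predictors and the response. They make many predictors look relevant even when few have a direct effect.

\'Cevid, B\"uhlmann and Meinshausen \cite{CBM} proposed to multiply the data by a matrix $F$ that shrinks the large singular values of the design, and then to run the Lasso. They study the Gaussian model $Y=X\beta+H\delta+\nu$, $X=H\Gamma+E$, with $n$ i.i.d.\ observations, $p\ge n$ predictors, $q$ confounders and an $s$-sparse $\beta$. The covariance $\Sigma$ of the predictors has a bounded diagonal and eigenvalues bounded below, and the covariance $\Sigma_E$ of $E$ is well conditioned. Their main theorem gives $\|\hat\beta-\beta\|_1=O_p(\sigma s\sqrt{\log p/n})$, where $\sigma$ is the noise level, under three further assumptions:
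\begin{itemize}
\item[\textbf{(A1)}] $\lambda_{\min}(\Gamma\Gamma^T)\gtrsim p$;
\item[\textbf{(A2)}] the largest singular value of $FX$ is $O_p(\sqrt p)$;
\item[\textbf{(A3)}] $FX$ satisfies the compatibility condition.
\end{itemize}
Assumption (A1) makes every confounder strong. It also forces $q=O(1)$, because $q\lambda_{\min}(\Gamma\Gamma^T)\le\Tr\Sigma=O(p)$. Assumption (A3) is verified in \cite{CBM} in special regimes and conjectured to hold much more widely.

In this paper we remove the restrictions on the number and the strength of the confounders, and we prove (A2) and (A3). The estimator is unchanged. What remains of (A1) is the requirement that the confounding does not single out particular predictors.

\subsection{Relation to other work and our contribution}

Later work has relaxed (A1) within the spiked model. Guo, \'Cevid and B\"uhlmann \cite{GCB} obtain confidence intervals under conditions that include $\lambda_{\min}(\Gamma\Gamma^T)\gg qn\log p$. Scheidegger, Guo and B\"uhlmann \cite{SGB} treat additive models with $q\ll\min(n,p)$. They prove a compatibility condition for the Trim transform when, among other things, $\Gamma$ is well conditioned, $\lambda_{\min}(\Gamma\Gamma^T)\gg s\sqrt p$ and $qs\sqrt{\log p/n}\to0$. Wang and Shah \cite{WS} extend Lava \cite{CHL} to nonlinear links. They assume bounded $q$, $s\log p\ll\sqrt n$ and $\lambda_{\min}(\Gamma\Gamma^T)\gtrsim\max\{p(\log p/n)^{1/6},p^{5/6}\}$. The analysis of boosting by Nava, B\"uhlmann and Sigrist \cite{NBS} assumes spectral separation with fixed $q$. These papers have goals that we do not pursue, but none of their bounds covers $q\ge n$ or confounders of arbitrary strength.

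Several of our ingredients have a history. Generic orientation of the confounding is the basis of \cite{JS}, and incoherence conditions are familiar from \cite{CR,CPW}. Lava is closely related to the mixed-model Lasso of genetics \cite{RLSB,NBS}. Designs with uniformly distributed right singular vectors are used in \cite[Appendix A.1]{CBM} to verify (A3), and in \cite{LS} for debiasing. Our designs have no such invariance. The use of the $s$ largest scores to obtain $\log(ep/s)$ follows \cite{BLT}, and the passage from sparse to restricted eigenvalues follows \cite{BRT}.

Our contribution has three parts. First, Theorem~\ref{main} gives the rate $\sigma s\sqrt{\log(ep/s)/n}$ with no model for the confounders. For Trim and Lava it contains the main theorem of \cite{CBM} throughout the range $s\log(ep/s)\le cn$. Second, Lemma~\ref{compat} proves (A3) in this range without any condition on the strength of the factors. Third, we prove matching lower bounds. Theorem~\ref{lower} holds for each configuration of the confounders separately, and Theorem~\ref{fixed} determines the cost of fixed loadings when the unconfounded predictors are correlated.

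\section{The models}\label{models}

\subsection{Confounding model}

We observe $X\in\R^{n\times p}$ and $Y\in\R^n$ with
\begin{equation}\label{conf}
Y=X\beta+\omega+\nu,\qquad X=H\Gamma+E,\qquad \Gamma=\bar\Gamma+\Sigma_\Gamma^{1/2}\Gamma_0 .
\end{equation}
The vector $\beta$ has at most $s\ge1$ nonzero entries. The confounders $H\in\R^{n\times q}$ and their effect $\omega\in\R^n$ on the response are arbitrary and fixed. If they are random and independent of $(\Gamma_0,E)$, all statements hold conditionally on them. Linear confounding is the case $\omega=H\delta$. The noise satisfies $\E[e^{u^T\nu}\mid\Gamma_0,E]\le e^{\sigma_\nu^2\|u\|_2^2/2}$ for all $u$. Noise of any other kind that is independent of $(\Gamma_0,E)$ can be counted as part of $\omega$.

The loadings have a fixed part $\bar\Gamma\in\R^{q\times p}$ and a random part, where $\Sigma_\Gamma$ is any positive semidefinite $q\times q$ matrix. Either part may vanish. We assume that the $(q+n)\times p$ matrix obtained by stacking $\Gamma_0$ on $E$ is regular in the following sense, for a constant $L\ge2$.

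\begin{definition}
A random matrix $Z$ is \emph{regular} if $\mathrm{vec}(Z)=B\xi$, where $B$ is deterministic with $L^{-2}I\preceq BB^T\preceq L^2I$, the $\xi_i$ are independent with mean $0$, variance $1$ and $\|\xi_i\|_{\psi_2}\le L$, and at least one of the following holds:
\begin{itemize}
\item[\textbf{(B1)}] the columns of $Z$ are independent;
\item[\textbf{(B2)}] each $\xi_i$ is an odd $L$-Lipschitz function of a standard normal variable.
\end{itemize}
\end{definition}

Condition (B1) allows discrete and skewed entries. Condition (B2) allows Gaussian or uniform $\xi_i$, for example, with any well-conditioned correlation among all entries of $Z$.

For a matrix $M$ with $p$ columns, let $P$ be the orthogonal projection onto its row space and define the \emph{incoherence}
\[
\mu(M)=p\max_jP_{jj}.
\]
It does not depend on the scale of $M$. We have $\mu(0)=0$ and $\mathrm{rank}(M)\le\mu(M)$.

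\subsection{Mean--covariance model}

The proofs use only the representation
\begin{equation}\label{gen}
Y=X\beta+\omega+\nu,\qquad X=M+K^{1/2}Z .
\end{equation}
Here $M$, $\omega$ and the $n\times n$ matrix $K\succeq0$ are fixed, $Z$ is regular, and $\nu$ is sub-Gaussian as above, conditionally on $Z$. Model \eqref{conf} has this form with
\[
M=H\bar\Gamma,\qquad K=I_n+H\Sigma_\Gamma H^T,\qquad Z=O\begin{pmatrix}\Gamma_0\\E\end{pmatrix},\qquad O=K^{-1/2}\big(H\Sigma_\Gamma^{1/2},\,I_n\big).
\]
Indeed $OO^T=I_n$, so $Z$ is regular with $(I_p\otimes O)B$ in place of $B$. Also $\mu(M)\le\mu(\bar\Gamma)$.

\subsection{Relationship with the factor model literature}\label{examples}

The model of \cite{CBM} has $\Sigma_\Gamma=0$. Writing $\Gamma_j$ for the columns of $\Gamma$, assumption (A1) gives
\begin{equation}\label{A1mu}
\mu(\Gamma)\le \frac{p\max_j\|\Gamma_j\|_2^2}{\lambda_{\min}(\Gamma\Gamma^T)}=O(1).
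\end{equation}
Bounded incoherence thus keeps the denseness in (A1) and discards the strength.

The random part goes beyond low-rank models. If $\Sigma_\Gamma$ has eigenvalues $i^{-a}$ with $a>1$ and $q\gg n$, strong and weak confounders coexist, with no gap between them. Nonlinear confounding is also included. Let $X_{ij}=g_j(U_i)+E_{ij}$ and $\omega_i=g_0(U_i)$, where the $U_i$ are hidden, $g_0$ is any function, and $g_1,\dots,g_p$ are independent centred Gaussian processes with a common kernel. This is \eqref{conf} with $q=n$, $\bar\Gamma=0$, $\Sigma_\Gamma=I$ and $H$ a square root of the kernel matrix.

\section{Methodology}

\subsection{Spectral transformations}

Let $d_1\ge d_2\ge\cdots$ be the singular values of $X$. For $w>0$ put
\[
f_w(y)=\max(y,w)\quad\text{(Trim)},\qquad f_w(y)=y+w\quad\text{(Lava)}.
\]
For a threshold $\tau>0$, the estimator of \cite{CBM} is
\begin{equation}\label{est}
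\Phi=f_{\tau^2}(XX^T),\qquad F=\tau\Phi^{-1/2},\qquad
\hat\beta\in\argmin_b\Big\{\frac1n\|F(Y-Xb)\|_2^2+\lambda\|b\|_1\Big\}.
\end{equation}
Trim replaces $d_i$ by $\min(d_i,\tau)$. The other choice gives the sparse part of Lava with ridge penalty $\tau^2/n$. The default threshold is $\tau=d_k$ with $k=\lfloor\theta n\rfloor$, for a fixed $\theta\in(0,1]$. The median corresponds to $\theta=1/2$.

\subsection{Some intuition}

The analysis in \cite{CBM} shows that the confounding term becomes short after the transformation. With many or weak confounders, $\|F\omega\|_2$ can remain of order $\sqrt n$. The Lasso, however, sees $\omega$ only through the vector $X^TF^2\omega$, and we always have
\[
\|X^TF^2\omega\|_2\le\tau\|\omega\|_2 .
\]
Suppose that $\tau^2\asymp p$ and that this vector is evenly spread over its $p$ coordinates. Then each coordinate is $O(\|\omega\|_2)$, just as for independent noise of the same length. Our task is to prove this even spread, although $F$ is a non-smooth function of all of $X$.

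\section{Theoretical Results}

\subsection{Notation}

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\lambda_k(\cdot)$ for the $k$-th largest eigenvalue. For a vector, $\|x\|_{(s)}$ is the Euclidean norm of its $s$ largest entries in absolute value. Positive constants $c,C$ depend only on $L$ and $\theta$ and may change between occurrences. Until Section~\ref{lowdim} we assume
\begin{equation}\label{standing}
n\le p,\qquad s\log(ep/s)\le cn,\qquad k\le c_0p,
\end{equation}
with $c$ sufficiently small. In the Gaussian case $c_0=1/2$, so the median is always allowed. In general $c_0\in(0,1/2]$ depends only on $L$, so the median is allowed for $p\ge Cn$, and any $\theta\le c_0$ is allowed for all $p\ge n$.

For $\alpha\in(0,1)$ and $\gamma\ge1$, define
\begin{equation}\label{notation}
\Xi=K+\frac{MM^T}{p},\quad t=\lambda_k(\Xi),\quad
\sigma_\omega^2=\frac1n\,\omega^T\Big(I+\frac{\Xi}{\gamma t}\Big)^{-1}\omega,\quad
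\Lambda=\log\frac{ep}{s\alpha}.
\end{equation}
We take $\gamma=1$ unless stated otherwise, and we assume $t>0$. In model \eqref{conf} we have $t\ge1$. In all cases $\sigma_\omega\le\|\omega\|_2/\sqrt n$.

\subsection{Main result for the confounding model}

\begin{theorem}\label{main}
Consider model \eqref{conf} with arbitrary $q$, $H$, $\omega$ and $\Sigma_\Gamma$, and with $\mu(\bar\Gamma)\le L\log(ep/s)$. Let $\sigma>0$ satisfy $\sigma\ge\max(\sigma_\nu,\sigma_\omega)$. Assume any one of the following:
\begin{itemize}
\item[(i)] $\bar\Gamma=0$;
\item[(ii)] condition (B1) holds;
\item[(iii)] $\sigma_\omega\le L\sigma\sqrt{sp}/n$.
\end{itemize}
Use the Trim transform or Lava with $\tau=d_k$ and $\lambda=A\sigma\sqrt{t\Lambda/n}$, where $A\ge C$. Then, with probability at least $1-\alpha-Ce^{-cn}$,
\[
\|\hat\beta-\beta\|_1\le5\sqrt s\,\|\hat\beta-\beta\|_2\le CA\,\sigma s\sqrt{\frac{\Lambda}{tn}} .
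\]
\end{theorem}

Since $t\ge1$, the choice $\alpha=s/p$ gives the rate $\sigma s\sqrt{\log(ep/s)/n}$. Replacing $\Lambda$ by $3\log p$ gives a penalty that does not involve $s$, with $\alpha=1/p$.

\paragraph{Recovering the theorem of \cite{CBM}.}
In their model $K=I$ and $t=1$, and $\mu(\Gamma)=O(1)$ by \eqref{A1mu}. Since $\Gamma$ has a kernel, $\lambda_{\max}(\Sigma_E)\ge\lambda_{\min}(\Sigma)$. Also $\lambda_{\min}(\Sigma_E)\le\max_j\Sigma_{jj}$, so $E$ is regular. We have $\omega=Mb$ with $b=\Gamma^T(\Gamma\Gamma^T)^{-1}\delta$. Hence $\sigma_\omega^2\le p\|b\|_2^2/n=O(\|\delta\|_2^2/n)$ under (A1). With $\|\delta\|_2=O(\sigma)$, which \cite{CBM} also use when bounding their perturbation vector, condition (iii) holds. Their conclusion follows without assuming (A2) or (A3).

\paragraph{Many confounders.}
Case (i) places no condition on the confounders and covers both examples of Section~\ref{examples}. It also covers the simulation design of \cite{CBM}, where $\Gamma$ and $\delta$ have standard normal entries. There
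\[
\E_\delta\,\sigma_\omega^2=\frac tn\Tr\big[HH^T\{(1+t)I+HH^T\}^{-1}\big]\le t .
\]
For bounded $\sigma_\nu$ the error is therefore $O_p(s\sqrt{\log p/n})$ uniformly in $q$, although the variances of $X$ and $Y$ grow with $q$.

The square-root Lasso \cite{BCW} removes the unknown quantities from the penalty.

\begin{corollary}\label{sqrt}
In case (i) or (ii) of Theorem~\ref{main}, suppose that the noise is counted in $\omega$, so that $\nu=0$. Let $\hat\beta$ minimize $n^{-1/2}\|F(Y-Xb)\|_2+\lambda'\|b\|_1$, where $\lambda'=A\tau\sqrt{\log p/(np)}$ and $A\ge C$. If $A^2s\log p\le cn$, then $\|\hat\beta-\beta\|_1\le CA\sigma_\omega s\sqrt{\log p/(tn)}$ with probability at least $1-1/p-Ce^{-cn}$.
\end{corollary}

\subsection{$\ell_1$-estimation error in the mean--covariance model}

Theorem~\ref{main} follows from a bound that needs none of (i)--(iii) and allows higher thresholds.

\begin{theorem}\label{general}
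Consider model \eqref{gen}. Let either $\tau=d_k$ and $\gamma=1$, or $\tau^2=\gamma pt$ for a deterministic $\gamma\ge1$. Assume $\mu(M)\le\mu$ and $\gamma\mu\le k/2$. Put $\rho=\min(\gamma,\|K\|/t)$. Put $\chi=0$ if $M=0$ or (B1) holds. Otherwise put $\chi=1$ for Lava and $\chi=\sqrt{\mathrm{rank}(M)}$ for Trim. Define
\[
\lambda_0=\sqrt t\,\bigg\{(\sigma_\nu+\sigma_\omega)\sqrt{\frac{\rho\Lambda}{n}}+\sigma_\omega\sqrt{\frac{\gamma\mu}{n}}+\chi\rho\,\sigma_\omega\sqrt{\frac{n}{\gamma sp}}\bigg\}.
\]
With probability at least $1-\alpha-Ce^{-cn}$, simultaneously for all positive $\lambda\ge C\lambda_0$,
\[
\|\hat\beta-\beta\|_1\le5\sqrt s\,\|\hat\beta-\beta\|_2\le Cs\lambda/t .
\]
\end{theorem}

\subsection{Validity of the assumptions}

\paragraph{Assumptions (A2) and (A3).} These require neither strong nor dense confounding.

\begin{lemma}\label{compat}
Consider model \eqref{gen} with any $K$ and any $M$ of rank at most $k/2$. Choose $\tau$ as in Theorem~\ref{general}. With probability at least $1-Ce^{-cn}$ we have $\|FX\|^2\le\tau^2\le C\gamma pt$ and
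\[
\frac1n\|FX\Delta\|_2^2\ge ct\|\Delta\|_2^2\qquad\text{whenever }\ \|\Delta\|_1\le5\sqrt s\,\|\Delta\|_2 .
\]
\end{lemma}

If $S$ is the support of $\beta$, this set of vectors contains the cone $\|\Delta\|_1\le5\|\Delta_S\|_1$ used in \cite{CBM}. Their squared compatibility constant is therefore at least $ct$.

\paragraph{Replacing (A1).} The next lemma is the even spread that we need.

\begin{lemma}\label{score}
Under the assumptions of Theorem~\ref{general}, the vector $g=X^TF^2(\omega+\nu)/n$ satisfies $\|g\|_{(s)}\le C\sqrt s\,\lambda_0$ with probability at least $1-\alpha-Ce^{-cn}$.
\end{lemma}

Under (B2) the proof combines concentration with a reflection argument. Under (B1) it leaves out one column at a time. The Sherman--Morrison formula does this for Lava, and the following identity does it for Trim as well.

\begin{lemma}\label{loo}
Let $f:[0,\infty)\to(0,\infty)$ be convex, nondecreasing and $1$-Lipschitz, with $f(y)\ge y$. For every matrix $G\succeq0$ and vector $x$ there is a nonincreasing $h:[0,\infty)\to[0,1]$ such that
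\[
f(G+xx^T)^{-1}x=h(G)f(G)^{-1}x .
\]
\end{lemma}

Divided differences and update formulas for matrix functions are classical \cite{Bha,BKS}. The point here is that $h$ is monotone. Although $h$ depends on $x$, this reduces the problem to a maximal inequality for partial sums, which costs only a constant.

\subsection{Optimality}

With random loadings, the rate in Theorem~\ref{main} cannot be improved for any configuration of the confounders.

\begin{theorem}\label{lower}
Consider model \eqref{gen} with $M=0$ and $\nu=0$. Fix $K$, the law of $Z$, $\sigma>0$ and $r\in\{1,2\}$. For every estimator $\hat\beta$ there are an $s$-sparse $\beta$ and an $\omega$ with $\sigma_\omega\le\sigma$ such that
\[
\P\bigg(\|\hat\beta-\beta\|_r\ge c\,\sigma s^{1/r}\sqrt{\frac{\log(ep/s)}{tn}}\bigg)\ge\frac14 .
\]
\end{theorem}

Conditions (i)--(iii) leave out weak fixed loadings combined with correlated $E$. This case is indeed harder. Let $\mathcal D(s,\mu,\sigma)$ be the following class of models \eqref{conf}, with $\Sigma_\Gamma=0$, any $q$ and $\omega=H\delta$. The matrices $H$, $E$, $\nu$ are independent, with i.i.d.\ rows from $N(0,I_q)$, $N(0,\Sigma_E)$ and $N(0,\sigma_\nu^2)$, and
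\[
\|\beta\|_0\le s,\qquad\mu(\Gamma)\le\mu,\qquad\tfrac12I\preceq\Sigma_E\preceq2I,\qquad\max(\|\delta\|_2,\sigma_\nu)\le\sigma .
\]

\begin{theorem}\label{fixed}
Let $1\le\mu\le\min\{cn,\ p/(2s),\ \log(ep/s)+n^2/(sp)\}$ and $r\in\{1,2\}$, and put
\[
\epsilon_r=\sigma s^{1/r-1/2}\bigg\{\sqrt{\frac{s\log(ep/s)}{n}}+\Big(\frac{s\mu}{p}\Big)^{1/4}\bigg\}.
\]
Lava with $\tau^2=\max\{p,\,n\sqrt{p/(s\mu)}\}$ and $\lambda=C\epsilon_2/\sqrt s$ satisfies $\|\hat\beta-\beta\|_r\le C\epsilon_r$ with probability at least $1-s/p-Ce^{-cn}$, in every model of $\mathcal D(s,\mu,\sigma)$. Conversely, every estimator has $\|\hat\beta-\beta\|_r\ge c\epsilon_r$ with probability at least $1/4$ in some model of the class. The constants are absolute.
\end{theorem}

For bounded $\mu$, the same proof gives the upper bound for Trim. In that case the unconfounded rate is attainable over the class if and only if $p\gtrsim n^2/\{s\log^2(ep/s)\}$. In particular, Theorem~\ref{main} would be false without (i)--(iii).

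\subsection{Low dimensional case: $n>p$}\label{lowdim}

Discarding observations preserves model \eqref{conf}. Applied to any $p$ of them, Theorem~\ref{main} therefore holds with $p$ in place of $n$, the quantities in \eqref{notation} being computed on the subsample. Over $\mathcal D(s,\mu,\sigma)$ nothing is lost in this way. We have $s\log(ep/s)/p\le C\sqrt{s/p}$, and the proof of the fourth-root lower bound does not involve $n$. So if the conditions of Theorem~\ref{fixed} hold for $n=p$, the minimax $\ell_2$-error is of order $\sigma(s\mu/p)^{1/4}$ for every $n\ge p$.

\section{Discussion}

Spectral deconfounding does not have to recover the confounders or remove their effect. It suffices that the remaining effect is correlated with each transformed predictor no more than noise would be. For random loadings the default threshold achieves this, whatever the confounders are. For weak fixed loadings with correlated $E$, a threshold above the bulk of the spectrum attains the best possible rate.

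Some limits remain. The fixed part of the loadings must have low incoherence, so the case $q\ge n$ relies on the random part. The pair $(H,\omega)$ must be independent of $(\Gamma_0,E)$, not merely uncorrelated with it. We do not cover dependent columns generated from discrete variables, and we have not determined the minimax rate for $\mu$ beyond the range of Theorem~\ref{fixed}.

\appendix
\section{Proofs}

We use the following standard facts. In the first two, $\xi$ is as in the definition of regularity and the constants depend only on $L$.
\begin{itemize}
\item[(F1)] $\|a^T\xi\|_{\psi_2}\le C\|a\|_2$. By a net argument, a regular matrix restricted to fixed subspaces of dimensions $m_1$ and $m_2$ has operator norm at most $C(\sqrt{m_1}+\sqrt{m_2}+y)$, with probability at least $1-2e^{-y^2}$ \cite[Proposition 2.6.1 and Section 4.4]{Ver}.
\item[(F2)] For a fixed matrix $J$, $\P(|\|J\xi\|_2-\|J\|_F|>y)\le2\exp(-cy^2/\|J\|^2)$ \cite[Theorem 2.1]{RV}.
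\item[(F3)] A centred $1$-Lipschitz function of a standard normal vector has $\psi_2$-norm at most $C$ \cite[Theorem 5.2.2]{Ver}.
\item[(F4)] Suppose a finite process satisfies $\|V_i-V_l\|_{\psi_2}\le d(i,l)$ for a pseudometric with diameter $D$ and covering numbers $\mathcal N(\varepsilon)$. Then $\|\max_{i,l}|V_i-V_l|\|_{\psi_2}\le C\int_0^D\sqrt{\log2\mathcal N(\varepsilon)}\,d\varepsilon$ \cite[Theorem 8.1.6]{Ver}.
\end{itemize}
Note that \eqref{standing} makes $n$ and $p/s$ as large as we need.

\subsection{Compatibility condition after transformation}

Let $q_0=\mathrm{rank}(M)\le k/2$, and let $P$ project onto the row space of $M$. Write $x_j,m_j,z_j$ for the columns of $X,M,Z$, and put
\[
v=\gamma pt,\qquad N=MM^T+pK+vI,\qquad\kappa^2=\frac{\rho}{\gamma p},\qquad R^2=\omega^TN^{-1}\omega=\frac{n\sigma_\omega^2}{v}.
\]
Weyl's inequality gives $t\le\|K\|$, so $\rho\ge1$. From $K\preceq N/p$ and $K\preceq\|K\|N/v$ we get $K\preceq\kappa^2N$. Since $m_j=MPe_j$, we have
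\begin{equation}\label{basic}
\|N^{-1/2}K^{1/2}\|\le\kappa,\qquad\|N^{-1/2}m_j\|_2^2\le P_{jj}.
\end{equation}

Let $Q$ project onto the orthogonal complement of the column space of $N^{-1/2}M$. The matrix $N^{-1/2}\Xi N^{-1/2}$ has $k$ eigenvalues at least $t/(pt+v)\ge1/(2\gamma p)$. By interlacing, $QN^{-1/2}\Xi N^{-1/2}Q=QN^{-1/2}KN^{-1/2}Q$ has $k-q_0$ such eigenvalues. So there is a deterministic orthogonal projection $\Pi$ of rank $k-q_0\ge k/2$ with
\begin{equation}\label{Pi}
\|QN^{-1/2}K^{1/2}y\|_2^2\ge\|\Pi y\|_2^2/(2\gamma p)\qquad\text{for all }y\in\R^n .
\end{equation}

Let $\mathcal U$ be the span of $k$ leading eigenvectors of $\Xi$. Let $P^{(j)}$ project onto the span of $e_j$ and the row space of $M$. For constants $c_1,c_2,C_1$, let $m=s\lceil100(1+C_1/c_1)^2\rceil$, and let $\mathcal Z$ be the set of $z\in\R^{n\times p}$ such that
\begin{itemize}
\item[(Z1)] $\|z\|\le C_1\sqrt p$ and $\|zP\|\le C_1\sqrt n$;
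\item[(Z2)] $c_1\sqrt n\le\|\Pi za\|_2\le\|za\|_2\le C_1\sqrt n$ for all $m$-sparse unit vectors $a$;
\item[(Z3)] $\|(I-P^{(j)})z^Tw\|_2\ge c_2\sqrt p\,\|w\|_2$ for all $w\in K^{1/2}\mathcal U$ and all $j$.
\end{itemize}
This set is symmetric: $\mathcal Z=-\mathcal Z$.

\begin{lemma}\label{event}
The constants can be chosen so that $\P(Z\in\mathcal Z)\ge1-Ce^{-cn}$.
\end{lemma}

\begin{proof}
The constants $c_1,C_1$ obtained below do not depend on $m$. Once they are fixed, \eqref{standing} makes $m\log(ep/m)/n$ as small as needed. Fact (F1) gives (Z1) and, by a union bound over supports, the upper bound in (Z2).

For a fixed unit vector $a$ we have $\Pi Za=J\xi$ with $\|J\|\le L$ and $\|J\|_F^2\ge k/(2L^2)$. By (F2), $\|\Pi Za\|_2\ge2c_1\sqrt n$ with probability at least $1-2e^{-c'n}$. Take a $(c_1/C_1)$-net of the unit sphere on each support of size $m$. Together these nets have at most $\{3eC_1p/(c_1m)\}^m\le e^{c'n/2}$ points. A union bound and the upper bound in (Z2) give the lower bound.

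For (Z3), note that $I-P^{(j)}$ has rank at least $p-k/2-1\ge2p/3$. For a fixed unit vector $w$, (F2) gives $\|(I-P^{(j)})Z^Tw\|_2\ge2c_2\sqrt p$ with probability at least $1-2e^{-c''p}$. A $(c_2/C_1)$-net of the sphere of $K^{1/2}\mathcal U$ has at most $(3C_1/c_2)^k$ points. These constants depend only on $L$, so the net has at most $e^{c''p/2}$ points when $k\le c_0(L)p$. A union bound over the net and over $j$, together with (Z1), gives (Z3).

In the Gaussian case, $(I-P^{(j)})Z^Tw$ has covariance at least $L^{-2}I$ on a space of dimension at least $2p/3$. Bounding its density gives $\P(\|(I-P^{(j)})Z^Tw\|_2\le2c_2\sqrt p)\le(Cc_2)^{2p/3}$ for all small $c_2$. For $k\le p/2$ the union bound is at most $p(3C_1/c_2)^{p/2}(Cc_2)^{2p/3}$. This is at most $e^{-p}$ if $c_2$ is small enough.
\end{proof}

\begin{lemma}\label{compare}
Let $z\in\mathcal Z$, $X=M+K^{1/2}z$ and $G=XX^T$. Then
\begin{equation}\label{equiv}
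cv\le\tau^2\le Cv,\qquad cN\preceq G+vI\preceq CN,\qquad cN\preceq\Phi\preceq CN .
\end{equation}
If $P_{jj}\le1/2$, then $G_j=G-x_jx_j^T$ also satisfies $G_j+vI\succeq cN$.
\end{lemma}

\begin{proof}
Write $|u|^2=pu^T\Xi u=\|M^Tu\|_2^2+p\|K^{1/2}u\|_2^2$. Let $X_\circ$ be either $X$ (take $j=1$ below) or, if $P_{jj}\le1/2$, the matrix $X$ with column $j$ set to zero. By (Z1), $\|X_\circ^Tu\|_2\le C|u|$ for all $u$.

Now let $u\in\mathcal U$. Since $(I-P^{(j)})X_\circ^Tu=(I-P^{(j)})z^TK^{1/2}u$, condition (Z3) gives
\[
\|X_\circ^Tu\|_2\ge c_2\sqrt p\,\|K^{1/2}u\|_2 .
\]
Since $(m_j^Tu)^2\le P_{jj}\|M^Tu\|_2^2$, we also have
\[
\|X_\circ^Tu\|_2\ge\|M^Tu\|_2/\sqrt2-C_1\sqrt p\,\|K^{1/2}u\|_2 .
\]
Together these give $\|X_\circ^Tu\|_2\ge c|u|$ on $\mathcal U$. The Courant--Fischer formula yields $cpt\le d_k^2\le Cpt$, which is the claim on $\tau$.

Split a general $u$ as $u_1+u_2$ with $u_1\in\mathcal U$ and $u_2\perp\mathcal U$. Then $|u_2|\le\sqrt{pt}\,\|u\|_2$, and so
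\[
|u|\le C\|X_\circ^Tu_1\|_2+|u_2|\le C\|X_\circ^Tu\|_2+C\sqrt v\,\|u\|_2 .
\]
This proves the claims on $G$ and $G_j$. The claim on $\Phi$ follows from $(y+w)/2\le f_w(y)\le y+w$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{compat}]
Let $Z\in\mathcal Z$. We have $\|FX\|\le\tau$ because $\Phi\succeq XX^T$, and $\tau^2\le Cv$ by \eqref{equiv}. By \eqref{equiv}, \eqref{Pi} and $QN^{-1/2}M=0$,
\[
\|FX\Delta\|_2^2\ge cv\|QN^{-1/2}X\Delta\|_2^2\ge ct\|\Pi Z\Delta\|_2^2 .
\]
Split $\Delta$ into blocks $\Delta_0,\Delta_1,\dots$ of $m$ coordinates, in decreasing order of magnitude. Then $\sum_{i\ge1}\|\Delta_i\|_2\le\|\Delta\|_1/\sqrt m\le5\sqrt{s/m}\,\|\Delta\|_2$. By (Z2) and the choice of $m$,
\[
\|\Pi Z\Delta\|_2\ge\sqrt n\,\big\{c_1-5(c_1+C_1)\sqrt{s/m}\big\}\|\Delta\|_2\ge\tfrac12c_1\sqrt n\,\|\Delta\|_2 .\qedhere
\]
\end{proof}

\subsection{The score after transformation}

\begin{proof}[Proof of Lemma~\ref{loo}]
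Let $(b_i,u_i)$ be orthonormal eigenpairs of $G_+=G+xx^T$, so that $(b_iI-G)u_i=(x^Tu_i)x$. Let $\ell_i(y)=\{f(b_i)-f(y)\}/(b_i-y)$, defined at $y=b_i$ by the right derivative. By the assumptions on $f$, each $\ell_i$ is nondecreasing with values in $[0,1]$. Moreover,
\[
\{f(b_i)I-f(G)\}u_i=\ell_i(G)(b_iI-G)u_i=(x^Tu_i)\,\ell_i(G)x .
\]
Multiply by $x^Tu_i/f(b_i)$ and sum over $i$. With $\pi_i=(x^Tu_i)^2/f(b_i)$, this gives
\[
x-f(G)f(G_+)^{-1}x=\sum_i\pi_i\ell_i(G)x .
\]
Since $f(G_+)\succeq G_+\succeq xx^T$, we have $\sum_i\pi_i=x^Tf(G_+)^{-1}x\le1$. So $h=1-\sum_i\pi_i\ell_i$ has the required properties.
\end{proof}

Put $T(X)=X^T\Phi^{-1}\omega$, where $\tau$ and $\Phi$ are computed from $XX^T$. The next lemma accounts for the data-dependent threshold as well.

\begin{lemma}\label{lip}
Let $X$ and $X'$ both satisfy \eqref{equiv}. Put $D=\|N^{-1/2}(X-X')\|_F$. Then
\[
\|N^{1/2}(\Phi^{-1}-\Phi'^{-1})N^{1/2}\|\le CD,\qquad\|T(X)-T(X')\|_2\le CDR .
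\]
For Lava, $D$ may be defined with the operator norm.
\end{lemma}

\begin{proof}
By \eqref{equiv}, $\|N^{-1/2}X\|$ and $\|N^{-1/2}X'\|$ are at most $C$. Since $G-G'=(X-X')X^T+X'(X-X')^T$, the matrix $N^{-1/2}(G-G')N^{-1/2}$ has norm at most $CD$, in the norm used to define $D$. We claim that
\begin{equation}\label{fdiff}
\|N^{-1/2}\{f_{\tau^2}(G)-f_{\tau^2}(G')\}N^{-1/2}\|\le CD .
\end{equation}
For Lava this is immediate. For Trim, let $(b,u)$ and $(b',u')$ be eigenpairs of $G$ and $G'$. Then
\[
|u^T\{f_{\tau^2}(G)-f_{\tau^2}(G')\}u'|=|f_{\tau^2}(b)-f_{\tau^2}(b')|\,|u^Tu'|\le|u^T(G-G')u'| .
\]
Divide by $\sqrt{(b+v)(b'+v)}$, square, and sum over both eigenbases. This compares the Frobenius norms of the two differences, weighted by $(G+vI)^{-1/2}$ on the left and $(G'+vI)^{-1/2}$ on the right. By \eqref{equiv}, replacing both weights by $N^{-1/2}$ costs only a constant. This proves \eqref{fdiff}.

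If the threshold is deterministic, then $\tau=\tau'$. Otherwise $\tau^2=\lambda_k(G)$. Then $G'\preceq G+CD(G+vI)$ and the symmetric inequality give $|\tau^2-\tau'^2|\le CDv$. Since $|f_{\tau^2}-f_{\tau'^2}|\le|\tau^2-\tau'^2|$ and $N\succeq vI$, we obtain $\|N^{-1/2}(\Phi-\Phi')N^{-1/2}\|\le CD$.

The first assertion now follows from $\Phi^{-1}-\Phi'^{-1}=\Phi^{-1}(\Phi'-\Phi)\Phi'^{-1}$ and \eqref{equiv}. The second follows from
\[
T(X)-T(X')=(X-X')^T\Phi^{-1}\omega+X'^T(\Phi^{-1}-\Phi'^{-1})\omega .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{score}]
We have $q_0\le\mu\le k/2$ and $P_{jj}\le\mu/p\le1/2$, so Lemmas~\ref{event} and \ref{compare} apply. Call a random vector $\zeta\in\R^p$ \emph{standard} if $\E e^{\zeta_j^2}\le2$ for each $j$. No independence is required. Convexity gives $\exp(\|\zeta\|_{(s)}^2/s)\le s^{-1}\sum_je^{\zeta_j^2}$. By Markov's inequality, a standard vector therefore satisfies
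\begin{equation}\label{tops}
\P\big(\|\zeta\|_{(s)}^2\le2s\Lambda\big)\ge1-\alpha/2 .
\end{equation}
We first show that on $\{Z\in\mathcal Z\}$, outside an event of probability at most $\alpha/2$,
\begin{equation}\label{Tbound}
\|T(X)\|_{(s)}\le CR\big(\kappa\sqrt{s\Lambda}+\sqrt{s\mu/p}+\chi\kappa^2n\big).
\end{equation}

\emph{Step 1: proof of \eqref{Tbound} under (B1).}
Fix $j$, and let $v_+=Cv$ be the deterministic upper bound on $\tau^2$ in \eqref{equiv}. Order the eigenvectors of $G_j$ by increasing eigenvalue, and let $Q_l$ project onto the first $l$ of them. For $0\le l\le n$ put
\[
w_l=Q_lf_{v_+}(G_j)^{-1}\omega,\qquad b_l=\omega^Tw_l .
\]
These do not depend on $z_j$. On $\{Z\in\mathcal Z\}$, Lemma~\ref{loo} gives $T_j(X)=x_j^T\tilde h(G_j)w_n$ with $\tilde h=hf_{v_+}/f_{\tau^2}$. For both transformations, $f_{v_+}/f_{\tau^2}$ is nonincreasing and at most $v_+/\tau^2\le C$. So the values $\tilde h_1\ge\dots\ge\tilde h_n$ of $\tilde h$ at the ordered eigenvalues lie in $[0,C]$. Summation by parts, with $\tilde h_{n+1}=0$, gives
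\begin{equation}\label{abel}
|T_j(X)|=\Big|\sum_{l=1}^n(\tilde h_l-\tilde h_{l+1})\,x_j^Tw_l\Big|\le C\max_l|x_j^Tw_l| .
\end{equation}

The event $\{G_j+vI\succeq cN\}$ contains $\{Z\in\mathcal Z\}$ and does not depend on $z_j$. On it, $f_{v_+}(G_j)\succeq cN$. Hence $0=b_0\le\dots\le b_n\le CR^2$ and
\[
\|N^{1/2}(w_l-w_i)\|_2^2\le C|b_l-b_i| .
\]
By \eqref{basic}, $|m_j^Tw_l|\le CR\sqrt{\mu/p}$ for all $l$. Now condition on the other columns and consider $V_l=z_j^TK^{1/2}w_l$. We have $V_0=0$, and (F1) and \eqref{basic} give $\|V_l-V_i\|_{\psi_2}\le C\kappa|b_l-b_i|^{1/2}$. This pseudometric has diameter at most $C\kappa R$ and covering numbers at most $1+C\kappa^2R^2/\varepsilon^2$. By (F4), $\|\max_l|V_l|\|_{\psi_2}\le C\kappa R$.

By \eqref{abel}, there is thus a standard $\zeta$ such that $|T_j(X)|\le CR(\sqrt{\mu/p}+\kappa|\zeta_j|)$ for all $j$ on $\{Z\in\mathcal Z\}$. Now \eqref{tops} gives \eqref{Tbound} with $\chi=0$.

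\emph{Step 2: proof of \eqref{Tbound} under (B2).}
For $z\in\mathcal Z$ put $X_\pm=M\pm K^{1/2}z$. Both matrices satisfy \eqref{equiv}, since $\mathcal Z$ is symmetric. Write $T(X_+)=T^{\rm o}(z)+T^{\rm e}(z)$, where
\[
T^{\rm o}(z)=\tfrac12\{T(X_+)-T(X_-)\},\qquad T^{\rm e}(z)=\tfrac12\{T(X_+)+T(X_-)\}.
\]

By Lemma~\ref{lip} and \eqref{basic}, each coordinate of $T^{\rm o}$ is $C\kappa R$-Lipschitz on $\mathcal Z$ for the Frobenius norm. Extend it to all matrices with the same Lipschitz constant, and take the odd part of the extension. This does not change it on $\mathcal Z$. Under (B2), $Z$ is an odd $L^2$-Lipschitz function of a standard normal vector. So the extension evaluated at $Z$ is centred, and (F3) applies. On $\{Z\in\mathcal Z\}$ we obtain $T^{\rm o}(Z)=C\kappa R\zeta$ with $\zeta$ standard. By \eqref{tops}, this gives the first term in \eqref{Tbound}.

If $M=0$, then $T^{\rm e}=0$ and we are done. Otherwise we bound $T^{\rm e}$ deterministically. We have $\|T(X_\pm)\|_2^2\le\omega^T\Phi_\pm^{-1}\omega\le CR^2$. So each coordinate of $PT^{\rm e}$ is at most $CR\sqrt{\mu/p}$ in absolute value, which gives the second term. Since $M(I-P)=0$, the remainder is
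\[
(I-P)T^{\rm e}=(I-P)z^Ty,\qquad y=\tfrac12K^{1/2}(\Phi_+^{-1}-\Phi_-^{-1})\omega .
\]
Apply the reflection $2P-I$. The matrix
\[
X'=X_-(2P-I)=X_+-2K^{1/2}zP
\]
satisfies $X'X'^T=X_-X_-^T$, so $\Phi'=\Phi_-$. By (Z1), $\|zP\|\le C\sqrt n$ and $\|zP\|_F\le C\sqrt{nq_0}$. Lemma~\ref{lip} therefore applies to $X_+$ and $X'$ with $D\le C\chi\kappa\sqrt n$, and gives $\|y\|_2\le C\chi\kappa^2\sqrt n\,R$. For an $s$-sparse unit vector $a$, (Z1) and (Z2) now yield
\[
|a^T(I-P)z^Ty|\le(\|za\|_2+\|zP\|)\|y\|_2\le C\chi\kappa^2nR .
\]
The supremum over $a$ gives the third term.

\emph{Step 3: the noise.}
On $\{Z\in\mathcal Z\}$, \eqref{basic}, \eqref{equiv} and (Z2) give
\[
\|\Phi^{-1}x_j\|_2^2\le\frac Cv\,x_j^TN^{-1}x_j\le\frac Cv\Big(\frac\mu p+\kappa^2n\Big)\le\frac{C\kappa^2n}{v}.
\]
The last step uses $\gamma\mu\le n$ and $\rho\ge1$. Conditioning on $Z$ and applying \eqref{tops}, we get $\|X^T\Phi^{-1}\nu\|_{(s)}\le C\sigma_\nu\kappa\sqrt{ns\Lambda/v}$, outside an event of probability at most $\alpha/2$.

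Finally, $g=(\tau^2/n)\{T(X)+X^T\Phi^{-1}\nu\}$ and $\tau^2\le Cv$. Substituting $R=\sigma_\omega\sqrt{n/v}$, $v=\gamma pt$ and $\kappa^2=\rho/(\gamma p)$ gives $\|g\|_{(s)}\le C\sqrt s\,\lambda_0$.
\end{proof}

\subsection{Upper bounds}

Put $\Delta=\hat\beta-\beta$. Separating the $s$ largest entries of $g$, and using the sparsity of $\beta$, we have
\begin{equation}\label{two}
|g^T\Delta|\le\|g\|_{(s)}\Big(\|\Delta\|_2+\frac{\|\Delta\|_1}{\sqrt s}\Big),\qquad
\|\beta\|_1-\|\hat\beta\|_1\le2\sqrt s\,\|\Delta\|_2-\|\Delta\|_1 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{general}]
Work on the events of Lemmas~\ref{compat} and \ref{score}. For $\lambda\ge C\lambda_0$ we have $\|g\|_{(s)}\le\sqrt s\,\lambda/4$. Optimality of $\hat\beta$ gives $\|FX\Delta\|_2^2/n\le2g^T\Delta+\lambda(\|\beta\|_1-\|\hat\beta\|_1)$. By \eqref{two},
\[
\frac1n\|FX\Delta\|_2^2+\frac\lambda2\|\Delta\|_1\le\frac52\lambda\sqrt s\,\|\Delta\|_2 .
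\]
So $\|\Delta\|_1\le5\sqrt s\,\|\Delta\|_2$, and Lemma~\ref{compat} gives $ct\|\Delta\|_2\le\frac52\lambda\sqrt s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Apply Theorem~\ref{general} with $\gamma=\rho=1$ and $\mu=L\log(ep/s)$. Then $\mu\le L\Lambda$, and $\mu\le k/2$ by \eqref{standing}. The last term of $\lambda_0$ vanishes in cases (i) and (ii). In case (iii), $\chi\le\sqrt\mu$ gives $\chi\sigma_\omega\sqrt{n/(sp)}\le L\sigma\sqrt{\mu/n}$. In every case $\lambda_0\le C\sigma\sqrt{t\Lambda/n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{sqrt}]
Work on the same events with $\alpha=1/p$. Put $\varsigma=\|F\omega\|_2/\sqrt n$ and $\hat\varsigma=\|F(\omega-X\Delta)\|_2/\sqrt n$. By \eqref{equiv}, $\varsigma\asymp\sigma_\omega$ and $\lambda'\asymp A\sqrt{t\log p/n}$. So $\|g\|_{(s)}\le\sqrt s\,\lambda'\varsigma/2$ when $A$ is large enough.

If $\varsigma>0$, convexity gives $\hat\varsigma\ge\varsigma-g^T\Delta/\varsigma$. With \eqref{two} and the optimality of $\hat\beta$,
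\[
-\tfrac12\lambda'\big(\sqrt s\,\|\Delta\|_2+\|\Delta\|_1\big)\le\hat\varsigma-\varsigma\le\lambda'\big(2\sqrt s\,\|\Delta\|_2-\|\Delta\|_1\big).
\]
The left inequality is trivial if $\varsigma=0$. Hence $\|\Delta\|_1\le5\sqrt s\,\|\Delta\|_2$. With $x=\lambda'\sqrt s\,\|\Delta\|_2$, Lemma~\ref{compat} gives
\[
ct\|\Delta\|_2^2\le\frac1n\|FX\Delta\|_2^2=\hat\varsigma^2-\varsigma^2+2g^T\Delta\le10\varsigma x+4x^2 .
\]
Since $A^2s\log p/n$ is small, the term $4x^2$ can be absorbed on the left. So $\|\Delta\|_2\le C\varsigma\lambda'\sqrt s/t$, which proves the claim.
\end{proof}

\subsection{Minimax rates}

\begin{proof}[Proof of Theorem~\ref{lower}]
Since $s\le p/4$, there is a set $\mathcal V\subset\{0,1\}^p$ of vectors with $s$ ones, with pairwise Hamming distances above $s/2$ and $\log|\mathcal V|\ge0.2\,s\log(p/s)$ \cite[Lemma 4.10]{Mas}. Put $\varepsilon=c\sigma\sqrt{\log(ep/s)/(tn)}$. Draw $\beta$ uniformly from $\varepsilon\mathcal V$ and $\omega\sim N(0,\frac{\sigma^2}{4}(I+K/t))$, independently of each other and of $Z$. Then $\E\sigma_\omega^2=\sigma^2/4$, so $\P(\sigma_\omega>\sigma)\le1/4$.

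For two values of $\beta$ with difference $\Delta$, the Kullback--Leibler divergence between the laws of $(X,Y)$ is
\[
\frac{2}{\sigma^2}\,\E\|(I+K/t)^{-1/2}K^{1/2}Z\Delta\|_2^2\le\frac{2tL^2n\|\Delta\|_2^2}{\sigma^2}\le\frac{4tL^2ns\varepsilon^2}{\sigma^2}\le\frac14\log|\mathcal V| ,
\]
provided that $c$ is small. Since $|\mathcal V|\ge16$, Fano's inequality shows that $\|\hat\beta-\beta\|_r\ge\frac12\varepsilon(s/2)^{1/r}$ with probability at least $1/2$. With probability at least $1/4$ this occurs together with $\sigma_\omega\le\sigma$. Some fixed admissible pair $(\beta,\omega)$ therefore has error probability at least $1/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{fixed}]
\emph{Upper bound.} Condition on $H$. Apply Theorem~\ref{general} with $\theta=1/2$, $K=I$, $M=H\Gamma$, $\alpha=s/p$ and $\gamma=\max\{1,n/\sqrt{s\mu p}\}$. Since $\mu\le cn\le cp$, we have $\gamma\mu\le k/2$. In particular $\mathrm{rank}(M)<k$, so $t=\rho=1$. With probability at least $1-e^{-cn}$, $\sigma_\omega^2\le\|H\delta\|_2^2/n\le2\sigma^2$. Then
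\[
\sqrt s\,\lambda_0\le C\sigma\bigg\{\sqrt{\frac{s\log(ep/s)}{n}}+\sqrt{\frac{s\mu}{n}}+\Big(\frac{s\mu}{p}\Big)^{1/4}\bigg\}.
\]
By assumption, $\mu\le2\log(ep/s)$ or $s\mu p\le2n^2$. The middle term is accordingly at most a constant times the first or the third. Thus $\sqrt s\,\lambda_0\le C\epsilon_2$.

\emph{Lower bound.} It suffices to treat the two terms of $\epsilon_r$ separately. For the first, take $\Gamma=0$, $\delta=0$, $\Sigma_E=I$ and $\sigma_\nu=\sigma$. The divergence is then $n\|\Delta\|_2^2/(2\sigma^2)$, and the Fano argument above applies.

For the second, we construct two models with the same law of $(X,Y)$. Fix a set $S$ of size $s$. Let $a$ and $u$ be the indicator vectors of $S$ and $S^c$, normalized to unit length. With $\pi=s\mu/p\le1/2$, define $\varepsilon,\vartheta>0$ by
\[
\varepsilon^2=\frac12\sqrt{\frac{\pi}{1-\pi}},\qquad\vartheta\varepsilon=\frac12,\qquad\text{so that}\quad\frac{\varepsilon^2}{\varepsilon^2+\vartheta^2}=\pi .
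\]
Take $q=1$, $\delta=\sigma_\nu=\sigma$ and
\[
\Gamma_\pm^T=\vartheta u\pm\varepsilon a,\qquad\Sigma_{E,\pm}=I\mp\tfrac12(ua^T+au^T),\qquad\beta_\pm=\mp\frac{\sigma\varepsilon}{1+\varepsilon^2}\,a .
\]
The eigenvalues of $\Sigma_{E,\pm}$ lie in $[1/2,3/2]$. The projection onto the row space of $\Gamma_\pm$ has diagonal entries $\pi/s=\mu/p$ on $S$ and $(1-\pi)/(p-s)\le1/p$ elsewhere. So both models belong to $\mathcal D(s,\mu,\sigma)$.

In both models the predictors have covariance $\Sigma=I+\vartheta^2uu^T+\varepsilon^2aa^T$. The population regression of $Y$ on $X$ has coefficient vector and residual variance
\[
\beta_\pm+\sigma\Sigma^{-1}\Gamma_\pm^T=\frac{\sigma\vartheta}{1+\vartheta^2}\,u,\qquad
\sigma^2\Big(2-\frac{\vartheta^2}{1+\vartheta^2}-\frac{\varepsilon^2}{1+\varepsilon^2}\Big).
\]
Neither depends on the sign, so the two Gaussian laws coincide. Since $\sqrt\pi/2\le\varepsilon^2\le1/2$,
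\[
\tfrac12\|\beta_+-\beta_-\|_r=\frac{\sigma\varepsilon}{1+\varepsilon^2}\,s^{1/r-1/2}\ge\frac{\sqrt2}{3}\,\sigma s^{1/r-1/2}\Big(\frac{s\mu}{p}\Big)^{1/4}.
\]
In one of the two models, any estimator errs by at least this amount with probability at least $1/2$, whatever the sample size.
\end{proof}

\end{document}
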